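# Critical coherence for centered Mahalanobis reweighting with increasing power weights

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted kernel point projection (WKPP) scores outliers by repeatedly reweighting a $p$-dimensional embedding with a function of its Mahalanobis distances. Its existing convergence guarantee covers only an uncentered, regularized variant. We study the algorithm itself, started from equal weights, with the weight functions $g(x)=x^\alpha$. For $0<\alpha<1$, we prove geometric convergence whenever the coherence of the embedding is at most $c_\alpha p^\gamma$, where $\gamma=\alpha$ for $\alpha\le 1/\sqrt2$ and $\gamma=(1-\alpha)/(2\alpha-1)$ otherwise. For $1/2<\alpha<1$, an explicit metric space shows that this condition is optimal up to the constant. In that range, the smallest sample on which convergence fails has size of order $p^{1+\gamma}$. For $\alpha\ge1$, convergence can fail with $p+2$ observations. Whether any coherence condition is needed for $\alpha\le1/2$ remains open.

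**Keywords** Coherence · Fixed-point iteration · Outlier detection · W-estimator

**Mathematics Subject Classification** 62H25 · 62G35

## 1 Introduction

Many multivariate estimates are computed by reweighting. One forms a weighted mean and covariance matrix, gives each observation a new weight based on its Mahalanobis distance, and repeats. Heinonen, Nyberg and Virta (2025), henceforth HNV, brought this scheme to metric space data under the name weighted kernel point projection (WKPP). For outlier detection they propose increasing weight functions, and their experiments use the powers $g(x)=x^\alpha$.

The resulting scores should not depend much on when the iteration is stopped. Theorem 7 of HNV proves convergence for $g(x)=x$ after two modifications: the centering is removed, and a ridge $\delta>2\max_i\|\mathbf u_i\|^2$ is added, where $\mathbf u_i$ are the standardized embedded observations. That bound deteriorates with the embedding dimension $p$, whereas in their simulations a larger $p$ helps. HNV attribute the discrepancy to the centering and leave its analysis open.

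In this work we determine how far a guarantee in terms of $\max_i\|\mathbf u_i\|^2$ can be pushed for the unmodified algorithm when $\alpha>1/2$. A large dimension does help, and we find the exact order of the dimension required.

Earlier convergence theory mostly concerns non-increasing weights or a known center. For non-increasing weights, see Tyler (1987), Kent and Tyler (1991) and Dümbgen et al. (2015). With a known center, the iteration with $g(x)=x^\alpha$ is the Lewis weight iteration of Cohen and Peng (2015), which contracts for $|\alpha|<1$. It is also the fixed-point algorithm for generalized Gaussian scatter (Pascal et al. 2013; Dang et al. 2015; Sra and Hosseini 2015). Padmanabhan (2026) covers all $\alpha>0$ with a damped update, again without centering.

Less is known when the center is updated too. For $p=1$, WKPP is iteratively reweighted least squares for $\ell_{2+2\alpha}$ location, whose loss of stability at exponent 3, that is $\alpha=1/2$, is classical (Osborne 1985). Yu (2010) proves convergence of Titterington's design algorithm, which uses centered distances but multiplies the old weights instead of replacing them. Ouzir et al. (2023) list the convergence of a related joint location and scatter scheme as open. We know of no earlier guarantee for the centered iteration with increasing power weights in general dimension.

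We borrow two devices: the Loewner-order comparison of successive scatter matrices from Cohen and Peng (2015) and Sra and Hosseini (2015), and the appending of a constant coordinate from Kent and Tyler (1991). The new difficulty is that the center can land on a heavy cluster and erase its weight. Our contributions are:

- For $0<\alpha<1$, we prove convergence from equal weights when the coherence is at most $c_\alpha p^{\gamma(\alpha)}$, with no other assumption on the embedded data.
- For $1/2<\alpha<1$, we give a matching counterexample. The critical exponent $\gamma(\alpha)$ changes form at $\alpha=1/\sqrt2$.
- For $\alpha\ge1$, we show that convergence can fail in every dimension at coherence $1+1/p$.
- For $0<\alpha<1/2$, we show that all fixed points with positive weights are attracting and that no two-cycles with positive weights exist.

Sect. 2 defines the iteration and Sect. 3 states the results. Sect. 4 works out an example and Sect. 5 lists what remains open. Appendix A develops three lemmas, and Appendix B proves the theorems.

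## 2 The centered iteration

Let $\mathbf A$ be the double centered matrix that WKPP forms from squared distances or kernel values, and assume that its $p$ leading eigenvalues are positive. The matrix $\mathbf U\in\mathbb R^{n\times p}$ of corresponding eigenvectors satisfies $\mathbf U^\top\mathbf U=\mathbf I_p$ and $\mathbf U^\top\mathbf 1_n=\mathbf 0$. Only these two identities are used in our guarantee.

For a probability vector $\mathbf w$, let $\bar{\mathbf u}_{\mathbf w}$ and $\mathbf S_{\mathbf w}$ be the weighted mean and covariance matrix of the rows $\mathbf u_i$ of $\mathbf U$. With $g(x)=x^\alpha$, $\alpha>0$, Algorithm 1 of HNV computes $\mathbf w_0=\mathbf 1_n/n$ and $\mathbf w_{k+1}=T(\mathbf w_k)$, where

$$
T(\mathbf w)_i=\frac{b_i^\alpha}{\sum_j b_j^\alpha},\qquad b_i=(\mathbf u_i-\bar{\mathbf u}_{\mathbf w})^\top\mathbf S_{\mathbf w}^{-1}(\mathbf u_i-\bar{\mathbf u}_{\mathbf w}).
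$$

The sequence is always well defined. A weight vanishes only at a point equal to the current mean. Such a point lies in the convex hull of the points different from it, so the next covariance matrix is again nonsingular.

The *coherence* of the embedding is

$$
\nu=\frac np\max_i\|\mathbf u_i\|^2 .
$$

It is the ratio of the largest initial $b_i$ to the average one, and $1\le\nu\le n/p$.

## 3 Convergence of the weights

### 3.1 Convergence guarantee

Define

$$
\gamma(\alpha)=\begin{cases}\alpha,&0<\alpha\le1/\sqrt2,\\[2pt] \dfrac{1-\alpha}{2\alpha-1},&1/\sqrt2<\alpha<1.\end{cases}
$$

**Theorem 1** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$, such that if*

$$
\nu\le c_\alpha\,p^{\gamma(\alpha)},\tag{1}
$$

*then the weights $\mathbf w_k$, started from $\mathbf w_0=\mathbf 1_n/n$, converge geometrically to a fixed point of $T$.*

Condition (1) involves the same quantity $\max_i\|\mathbf u_i\|^2$ as Theorem 7 of HNV, but it permits a larger coherence as $p$ grows. It holds for every dataset with $n\le c_\alpha p^{1+\gamma(\alpha)}$. We have not optimized $c_\alpha$, and the value given by the proof is very small. The theorem is thus a statement about large $p$ and does not certify the dimensions simulated by HNV.

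### 3.2 Sharpness of the guarantee

Fix $\varepsilon\in(0,1)$. Let $\mathcal X_{m,p}$ be the metric space of $m$ *bulk* objects and $p$ *outliers*, in which two bulk objects are at distance $\varepsilon$ and all other pairs are at distance 1. We embed it in dimension $p$.

**Theorem 2** *Let $\alpha>1/2$, $p\ge1$ and $m\ge2$. The embedding of $\mathcal X_{m,p}$ has $\nu=(m+p-1)/p$. For $\alpha<1$, put $\theta=(1-\alpha)/(2\alpha-1)$.*

*(i) If $\alpha\ge1$, or if $\alpha<1$ and $m>p^{1+\theta}$, then $\mathbf w_k$ does not converge. Every outlier outweighs every bulk object for odd $k$, and the ranking is reversed for all even $k\ge2$.*

*(ii) If $\alpha<1$ and $m>\theta^{1+\alpha}(1+\theta)^\alpha p^{1+\alpha}$, then $\mathbf w_k$ does not converge.*

For $1/2<\alpha<1$ we have $\gamma(\alpha)=\min(\alpha,\theta)$. Taking the smallest admissible $m$ in Theorem 2, and using $n\ge\nu p$ with Theorem 1, gives the following.

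**Corollary 1** *Fix $\alpha\in(1/2,1)$. Among the $p$-dimensional embeddings for which $\mathbf w_k$ does not converge, the infimum of the coherence is of exact order $p^{\gamma(\alpha)}$ and the smallest sample size is of exact order $p^{1+\gamma(\alpha)}$. The implied constants depend only on $\alpha$.*

The two branches of $\gamma$ come from different mechanisms. In (ii) the fixed point is repelling. In (i) the first step overshoots so far that the oscillation keeps growing, which can happen even if the fixed point is attracting.

The equal starting weights are essential for $\alpha>1/\sqrt2$. The space $\mathcal X_{1,p}$ has $\nu=1$, yet for every $p\ge2$ the iteration diverges on it from suitable starting weights, see the end of the proof of Theorem 2. In this range, no global contraction argument can give Theorem 1.

### 3.3 Small exponents

The next result explains why the counterexamples stop at $\alpha=1/2$. It needs no coherence condition.

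**Theorem 3** *(i) At any fixed point with positive entries, the derivative of $T$ has real eigenvalues and its spectral radius lies in $[2\alpha/p,\,2\alpha]$.*

*(ii) If $0<\alpha<1/2$, then $T$ has no orbit of minimal period two consisting of vectors with positive entries.*

Such fixed points are therefore attracting for all data when $\alpha<1/2$, and unstable for all data when $\alpha>p/2$.

## 4 Example

The image example of HNV uses $g(x)=x$, $n=400$ and an even number of iterations. On $\mathcal X_{395,5}$ with this $g$, recursion (B1) below shows that after one step each outlier has $31521$ times the weight of a bulk object. After two steps the ratio is $1601/159201\approx0.01$, and it decreases further at each later even step. The five outliers are then ranked as the least outlying objects. By continuity, the reversal at any fixed even step survives small perturbations of the distances.

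For $\alpha=0.75$, Theorem 2(i) applies once $m>p^{3/2}$. Non-convergent datasets thus exist for every combination of $n$ and $p$ in the convergence simulation of HNV.

For $p=1$, a ridge multiplies all $b_i$ by a common factor and leaves $T$ unchanged. Hence no value of $\delta$ makes Theorem 7 of HNV valid for all data once the centering is restored.

## 5 Discussion

Without centering, power weights converge for all $0<\alpha<1$ in every dimension. With centering and $1/2<\alpha<1$, a worst-case guarantee from equal weights requires a dimension of order $\nu^{1/\gamma(\alpha)}$, and this order suffices. In practice, two consecutive iterates should be compared before the scores are used.

We have not settled the range $0<\alpha\le1/2$. Theorem 1 applies there, but we have no matching counterexample, and Theorem 3 does not exclude longer cycles. Condition (1) may be unnecessary in this range. The best constant in (1) is also open.

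## Appendix A: The unnormalized iteration

Let $0<\alpha<1$ and $\tau=\max(1,2\alpha)$. The letter $C$ denotes constants depending only on $\alpha$. Put $x_i=\sqrt n\,\mathbf u_i$ and $\tilde x=(1,x^\top)^\top$. We write $\mathrm E$ for the average over the $n$ points, and $\mathrm E[\,\cdot\,;\mathcal S]$ when the integrand is multiplied by the indicator of $\mathcal S$. Then

$$
\mathrm E[\tilde x\tilde x^\top]=I_{p+1},\qquad \|\tilde x\|^2\le R:=\nu(p+1).
$$

Starting from the constant $v_0=\zeta_0:=R^{\alpha/(1+\alpha)}$, define

$$
Z_k=\mathrm E[v_k],\quad \mu_k=\mathrm E[v_kx]/Z_k,\quad \Sigma_k=\mathrm E[v_k(x-\mu_k)(x-\mu_k)^\top],\quad M_k=\mathrm E[v_k\tilde x\tilde x^\top],
$$

$$
\beta_k(x)=(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k),\qquad v_{k+1}=\beta_k^\alpha .
$$

Then $\mathbf w_k$ is proportional to $v_k$, and $\mathrm E[v_k\beta_k]=p$. For an affine function $\ell$, let $M_k(\ell)=\mathrm E[v_k\ell^2]$. Let $\Sigma_k(a)=a^\top\Sigma_ka$, which is the minimum of $M_k(\ell)$ over $\ell$ with linear part $a$. For every $x\in\mathbb R^p$,

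$$
\tilde\beta_k(x):=\beta_k(x)+\frac1{Z_k}=\tilde x^\top M_k^{-1}\tilde x=\max_\ell\frac{\ell(x)^2}{M_k(\ell)},\qquad \{a^\top(x-\mu_k)\}^2\le\Sigma_k(a)\beta_k(x).\tag{A1}
$$

The smoothed weights $\tilde v_{k+1}=\tilde\beta_k^\alpha$ satisfy $v_{k+1}\le\tilde v_{k+1}\le v_{k+1}+Z_k^{-\alpha}$. Inversion and the triangle inequality give

$$
M_j\preceq\lambda M_k\ \Longrightarrow\ \tilde\beta_k\le\lambda\tilde\beta_j,\qquad\quad \Sigma_j\preceq d\,\Sigma_k\ \Longrightarrow\ \beta_k\le2d\beta_j+2\beta_k(\mu_j).\tag{A2}
$$

**Lemma 1** *Assume $v_k\le V\tilde v_{k+1}$. By (A2), this holds with $V=\lambda^\alpha$ if $M_k\preceq\lambda M_{k-1}$.*

*(i) We have $\Sigma_k\preceq2V\Sigma_{k+1}$.*

*(ii) If $K\ge1$ and $(K+2)V\{(K+1)/Z_k\}^{1+\alpha}\le1$, then, with $L=1+2/K$,*

$$
M_k\preceq LV M_{k+1},\qquad M_{k+2}\preceq L^{1+\alpha}V^\alpha M_{k+1}.
$$

*Proof* (i) Let $\Sigma_k(a)=1$ and $y=a^\top(x-\mu_k)$, so that $v_{k+1}\ge|y|^{2\alpha}$. Since $1=\mathrm E[v_ky\,a^\top(x-\mu_{k+1})]$, the Cauchy–Schwarz and Hölder inequalities give

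$$
\frac1{\Sigma_{k+1}(a)}\le\mathrm E\Big[\frac{v_k^2y^2}{v_{k+1}};y\ne0\Big]\le V\big(1+Z_k^{-\alpha}\mathrm E[v_k|y|^{2-2\alpha}]\big)\le2V.
$$

(ii) Let $\tilde M=\mathrm E[\tilde v_{k+1}\tilde x\tilde x^\top]$, so that $M_k\preceq V\tilde M$. Where $\beta_k\ge K/Z_k$, we have $\tilde v_{k+1}\le(1+1/K)v_{k+1}$. Elsewhere $\tilde\beta_k\le(K+1)/Z_k$, and $\tilde x\tilde x^\top\preceq\tilde\beta_kM_k$ by (A1). Hence

$$
\tilde M\preceq\Big(1+\frac1K\Big)M_{k+1}+\Big(\frac{K+1}{Z_k}\Big)^{1+\alpha}M_k\preceq\Big(1+\frac1K\Big)M_{k+1}+\frac{\tilde M}{K+2}.
$$

So $\tilde M\preceq LM_{k+1}$, which gives the first claim. By (A2), $v_{k+2}\le(LV)^\alpha\tilde v_{k+1}$, which gives the second. □

The next lemma limits the loss of weight when the center lands on a cluster. It uses the balance of first moments around $\mu_k$.

**Lemma 2** *Let $\ell$ be affine with $\ell(\mu_k)=1$, and put $\omega=\mathrm E[v_k;\ell\le1/2]$. If $v_k\le\zeta(\omega^\alpha v_{k+1}+1)$ and $0<\omega_0\le\min(\omega,\zeta)$, then*

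$$
M_{k+1}(\ell)\ge\omega_0^{\tau-\alpha}\zeta^{-\tau}/160.
$$

*Proof* Put $Q=M_{k+1}(\ell)$ and $y=\ell-1$. As $\mathrm E[v_ky]=0$,

$$
F_1:=\mathrm E[v_ky_+]=\mathrm E[v_ky_-]\ge\omega/2,\qquad F_2:=\mathrm E[v_ky^2]\ge\omega/4.
$$

By (A1), $|y|^{2\alpha}\le F_2^\alpha v_{k+1}$.

Suppose first that $F_2>8F_1$. The points with $|y|\le2$ contribute at most $4F_1<F_2/2$ to $F_2$. At the other points, $v_k\le5\zeta F_2^\alpha v_{k+1}$ and $y^2\le4\ell^2$. Thus $F_2/2\le20\zeta F_2^\alpha Q$, and $Q\ge\omega_0^{1-\alpha}/(160\zeta)$. This suffices because $\omega_0\le\zeta$ and $\tau\ge1$.

Suppose next that $F_2\le8F_1$, and put $t=\omega_0/(4\zeta)<1$. We have $y_+\le\ell^2$ and

$$
y_+\le t+t^{1-\tau}|y|^{2\alpha}\ell^2 .
$$

Indeed, for $y>t$ the factor $y^{1-2\alpha}$ is at most $t^{1-\tau}$ if $2\alpha\ge1$, and at most $\ell^2$ otherwise. Therefore

$$
F_1\le\zeta\omega^\alpha Q+\zeta t+\zeta t^{1-\tau}F_2^\alpha Q\le F_1/2+10\zeta t^{1-\tau}F_1^\alpha Q.
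$$

Hence $Q\ge F_1^{1-\alpha}t^{\tau-1}/(20\zeta)$, and the claim follows. □

**Lemma 3** *Assume $Z_{k+1}\ge1$, $\Sigma_k\preceq d\,\Sigma_{k+1}$ and $\beta_{k+1}(\mu_k)\le\xi$, where $\xi\ge1$. Put $\zeta=\xi^\alpha$.*

*(i) We have $M_{k+2}\preceq\lambda M_{k+1}$ with $\lambda=4d^\alpha+5\xi\min(4\zeta,Z_{k+2})$.*

*(ii) Let also $0<W\le Z_{k+2}$ and $d^\alpha\le W\xi$. If $\ell$ is affine with $M_{k+3}(\ell)\le W^{1-\alpha}/\zeta$, and $\omega=\mathrm E[v_{k+2};\ell\le1/2]$, then*

$$
v_{k+2}\le C\zeta\{(W+\omega)^\alpha v_{k+3}+1\}.
$$

*Proof* By (A2), $\beta_{k+1}\le2d\beta_k+2\xi$, so

$$
v_{k+2}\le4d^\alpha v_{k+1}\quad\text{wherever }\beta_{k+1}>4\xi.\tag{A3}
$$

At the other points, $v_{k+2}\le4\zeta$ and $\tilde x\tilde x^\top\preceq5\xi M_{k+1}$. This proves (i).

For (ii), part (i) and (A2) give $\beta_{k+1}(\mu_{k+2})\le\lambda/Z_{k+2}\le9\xi$. Let $\eta$ be the least number with $\Sigma_{k+2}\preceq\eta\Sigma_{k+1}$. By (A2),

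$$
v_{k+2}\le2\eta^\alpha v_{k+3}+18\zeta.\tag{A4}
$$

It remains to show that $\eta\le C(W+\omega)\xi$. Choose $a$ with $\Sigma_{k+1}(a)=1$ and $\Sigma_{k+2}(a)=\eta$, and let $h_j=a^\top(x-\mu_{k+j})$ for $j=1,2$. Then $(h_1-h_2)^2\le9\xi$. We split $\eta=\mathrm E[v_{k+2}h_2^2]$ into three parts.

- Where $h_2^2>36\xi$, we have $\beta_{k+1}\ge h_1^2\ge h_2^2/4>4\xi$. By (A3), this part is at most $16d^\alpha\le16W\xi$.
- The part with $h_2^2\le36\xi$ and $\ell\le1/2$ is at most $36\omega\xi$.
- On the rest, $|h_2|^{2\alpha}\le\eta^\alpha v_{k+3}$ and (A4) give $v_{k+2}h_2^2\le720\xi\eta^\alpha v_{k+3}$. Since $\ell>1/2$ there, this part is at most $2880\xi\eta^\alpha M_{k+3}(\ell)\le2880\eta^\alpha(W\xi)^{1-\alpha}$.

If the last bound exceeds $\eta/2$, then $\eta\le CW\xi$. Otherwise $\eta\le32W\xi+72\omega\xi$. □

## Appendix B: Proofs

**Proof of Theorem 1** The first step overshoots. We show that the overshoot shrinks every second step while the total weight $Z_k$ stays large, and that the iteration then contracts.

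*Step 1: constants.* Let $C_1=3^{1/(1-\alpha)}$. Let $C_2\ge48$ be a constant depending only on $\alpha$, fixed in Step 2. Put

$$
W=\frac{\zeta_0}{2C_1^2\nu},\qquad q_0=\frac{\zeta_0}W=2C_1^2\nu,\qquad q_{k+2}=\max\{1,\ C_2\,q_k^{\alpha\tau}W^{\alpha^2-1}\}\quad(k\text{ even}).
$$

Note that $W^{1+\alpha}=(2C_1^2)^{-1-\alpha}(p+1)^\alpha/\nu$, that $\gamma\le\alpha$, and that $2\alpha\gamma\le1$. By decreasing $c_\alpha$, we can therefore make $W$ as large and $\nu^{2\alpha}/p$ as small as needed below.

We can also ensure that $C_2q^{\alpha\tau-1}W^{\alpha^2-1}\le1/2$ for all $q\in[1,q_0]$. For $\alpha\le1/\sqrt2$ this follows from $\alpha\tau\le1$. For larger $\alpha$, the left side is at most a constant times

$$
\nu^{2\alpha^2-1}(\nu/p^\alpha)^{1-\alpha}=(\nu^{2\alpha-1}/p^{1-\alpha})^\alpha\le c_\alpha^{\alpha(2\alpha-1)}.
$$

Hence $q_k$ is non-increasing and equals 1 for all large even $k$.

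*Step 2: induction.* Let $\Delta_k=\det(M_k)^{1/(p+1)}$. We claim that for every even $k$:

(I) $M_{k+1}\preceq C_1M_k$ and, if $k\ge2$, $M_{k-1}\preceq C_1M_k$;

(II) $\Delta_k\le C_1\zeta_0$, and $Z_j\ge W$ for $j\le k+2$;

(III) $\Sigma_k\preceq C_2(q_kW)^{1+\alpha}\Sigma_{k+1}$ and $\beta_{k+1}(\mu_k)\le C_2W^\alpha q_k^\tau$.

We prove these in order, assuming them at $k-2$ when $k\ge2$.

*Proof of (I).* For $k=0$, we have $M_0=\zeta_0I$ and $v_1\le(R/\zeta_0)^\alpha=v_0$. For $k\ge2$, apply Lemma 1(ii) at index $k-1$ with $K=1$ and $V=C_1^\alpha$. Its hypothesis holds because $Z_{k-1}\ge W$ is large. The resulting constants $3C_1^\alpha$ and $3^{1+\alpha}C_1^{\alpha^2}$ both equal $C_1$.

*Proof of (II).* Jensen's inequality gives, for $0<s\le1$,

$$
\tilde x^\top M_j^{-s}\tilde x\le\tilde\beta_j^{\,s}\|\tilde x\|^{2-2s}.
$$

We have $\Delta_0=\zeta_0$. For $k\ge2$, the arithmetic–geometric mean inequality yields

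$$
(p+1)\Delta_k\Delta_{k-2}^{-\alpha^2}\le\operatorname{tr}(M_{k-2}^{-\alpha^2}M_k)\le\mathrm E\big[\beta_{k-1}^\alpha\tilde\beta_{k-2}^{\alpha^2}\|\tilde x\|^{2-2\alpha^2}\big].
$$

Where $\beta_{k-2}\ge1/Z_{k-2}$, we have $\tilde\beta_{k-2}^{\alpha^2}\le2v_{k-1}^\alpha$. By Hölder's inequality these points contribute at most

$$
2\big(\mathrm E[v_{k-1}\beta_{k-1}]\big)^\alpha\big(\mathrm E\|\tilde x\|^{2+2\alpha}\big)^{1-\alpha}\le2(p+1)R^{\alpha(1-\alpha)}.
$$

At the other points $\tilde\beta_{k-2}\le2/W$. There (A2), (III) at $k-2$ and $\tau\le1+\alpha$ give $\beta_{k-1}\le4C_2W^\alpha q_0^{1+\alpha}$. These points contribute at most a constant times

$$
\nu^{\alpha(1+\alpha)}(p+1)^{1-\alpha^2}=\{\nu^{2\alpha}/(p+1)\}^\alpha(p+1)R^{\alpha(1-\alpha)},
$$

and so at most $(p+1)R^{\alpha(1-\alpha)}$ by Step 1. As $R^{\alpha(1-\alpha)}=\zeta_0^{1-\alpha^2}$, we obtain $\Delta_k\le3C_1^{\alpha^2}\zeta_0\le C_1\zeta_0$.

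By (I), $\Delta_j\le C_1^2\zeta_0$ for $j=k,k+1$. If $Z_j\ge W$, the Jensen bound with $s=\alpha$ then gives

$$
Z_{j+1}\ge\mathrm E[\tilde v_{j+1}]-1\ge R^{\alpha-1}\operatorname{tr}(M_j^{-\alpha})-1\ge R^\alpha\Delta_j^{-\alpha}/\nu-1\ge2W-1\ge W.
$$

Since $Z_k\ge W$ by induction, or by $Z_0=\zeta_0$, this proves (II).

*Proof of (III).* Put $\zeta=q_kW\ge W$ and $\xi=\zeta^{1/\alpha}$. For $k=0$, we have $v_0\le\zeta^{1+\alpha}\tilde v_1$, and Lemma 1(i) gives the first bound.

For $k\ge2$, the definition of $q_k$ gives $\xi\ge C_2W^\alpha q_{k-2}^\tau$. Since $\alpha(1+\alpha)\le\tau$, the number $d=C_2(q_{k-2}W)^{1+\alpha}$ satisfies $d^\alpha\le W\xi$. Thus Lemma 3 applies at index $k-2$. Its part (i) gives $M_k\preceq24\xi\zeta M_{k-1}$, and Lemma 1(i) gives $\Sigma_k\preceq48\zeta^{1+\alpha}\Sigma_{k+1}$.

For the second bound, by (A1) it suffices to show that $M_{k+1}(\ell)\ge W^{-\alpha}q_k^{-\tau}/C_2$ whenever $\ell(\mu_k)=1$. We may assume

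$$
M_{k+1}(\ell)\le W^{-\alpha}q_k^{-1}=W^{1-\alpha}/\zeta\le1,
$$

since otherwise we are done. Then $\mathrm E[v_{k+1};\ell\le1/2]\ge Z_{k+1}-4\ge W-4$. Moreover $v_{k+1}\le C_1(v_k+1)$, by (I) and (A2) if $k\ge2$ and by $v_1\le v_0$ if $k=0$. As $W$ is large,

$$
\omega:=\mathrm E[v_k;\ell\le1/2]\ge\omega_0:=W/(2C_1).
$$

It follows that $v_k\le C\zeta(\omega^\alpha v_{k+1}+1)$. For $k=0$ this is immediate from $v_0=\zeta$, and for $k\ge2$ it is Lemma 3(ii). Lemma 2 now gives

$$
M_{k+1}(\ell)\ge W^{\tau-\alpha}\zeta^{-\tau}/C=W^{-\alpha}q_k^{-\tau}/C.
$$

This $C$ does not depend on $C_2$, so we fix $C_2=\max(48,C)$. The induction is complete.

*Step 3: the steps become small.* Let $K$ be a large constant depending only on $\alpha$, fixed in Step 4. Let $\lambda_k$ be the least number with $M_k\preceq\lambda_kM_{k-1}$. Once $q_k=1$, claims (I) and (III) and Lemma 3(i), with $\xi=C_2W^\alpha$, show that $\lambda_k\le CW^{\alpha(1+\alpha)}$ for all large $k$ of both parities.

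Hence $\lambda_k^\alpha Z_k^{-1-\alpha}\le CW^{-(1+\alpha)(1-\alpha^2)}$. If $W$ is large enough in terms of $K$, Lemma 1(ii) applies at all large $k$ and gives

$$
\lambda_{k+2}\le L^{1+\alpha}\lambda_k^{\alpha^2},\qquad M_k\preceq L\lambda_k^\alpha M_{k+1}.
$$

So $\limsup\lambda_k\le L^{1/(1-\alpha)}$. With $\Lambda=L^{2/(1-\alpha)}=1+O(1/K)$, we eventually have

$$
\Lambda^{-1}M_k\preceq M_{k+1}\preceq\Lambda M_k.
$$

The same bounds then hold for $\Sigma_k$ and $Z_k$.

*Step 4: contraction.* Let $s_k\ge0$ be the least number with $(1+s_k)^{-2}\Sigma_k\preceq\Sigma_{k+1}\preceq(1+s_k)^2\Sigma_k$. Put

$$
r_k=\{Z_{k+1}\beta_k(\mu_{k+1})\}^{1/2},\qquad e_k=s_k+r_k/K.
$$

For large $k$, (A2) gives $r_k^2\le\Lambda$, so $e_k=O(1/K)$.

Choose affine coordinates in which $\mu_{k+1}=0$ and $\Sigma_{k+1}=ZI_p$, where $Z=Z_{k+1}$. With $\rho=\|x\|$ and $\sigma=(Z\beta_k)^{1/2}$,

$$
v_{k+2}=Z^{-\alpha}\rho^{2\alpha},\qquad v_{k+1}=Z^{-\alpha}\sigma^{2\alpha},\qquad|\sigma-\rho|\le s_k\rho+r_k\le e_k\max(\rho,K).
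$$

Where $\rho\ge K$, this gives $|v_{k+2}-v_{k+1}|\le\{2\alpha+O(1/K)\}e_kv_{k+1}$. Where $\rho<K$, we have $\sigma\le2K$ and

$$
\rho\,|\rho^{2\alpha}-\sigma^{2\alpha}|\le2\max(\rho,\sigma)^{2\alpha}|\rho-\sigma|\le8K^3e_k.
$$

For a unit vector $a$ and $j=1,2$, we have $\mathrm E[v_{k+1}|a^\top x|^j]\le Z$. Provided that $W\ge K^5$, it follows that

$$
\mathrm E\big[|v_{k+2}-v_{k+1}|\,|a^\top x|^j\big]\le\{2\alpha+O(1/K)\}e_kZ.
$$

Now

$$
Z_{k+2}\,a^\top\mu_{k+2}=\mathrm E[(v_{k+2}-v_{k+1})a^\top x],
$$

$$
\Sigma_{k+2}(a)-Z=\mathrm E[(v_{k+2}-v_{k+1})(a^\top x)^2]-Z_{k+2}(a^\top\mu_{k+2})^2.
$$

The first identity gives $r_{k+1}\le\{2\alpha+O(1/K)\}e_k$. The second then gives $s_{k+1}\le\{\alpha+O(1/K)\}e_k$. Hence $e_{k+1}\le\{\alpha+O(1/K)\}e_k$, and we fix $K$ so that this factor is below 1.

Consequently $\Sigma_k$ converges geometrically to a positive definite matrix. Since $Z_k\ge W$, the centers $\mu_k$ converge geometrically too. By Hölder continuity of $t\mapsto t^\alpha$, so do $v_k$ and $\mathbf w_k$, and the limit is a fixed point by continuity. □

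**Proof of Theorem 2** Let $\mathbf H$ be the centering matrix and $\mathbf z$ the indicator vector of the bulk. Then

$$
\mathbf A=\tfrac12\mathbf H\big[\mathbf I_n+(1-\varepsilon^2)\{\mathbf z\mathbf z^\top-\operatorname{diag}(\mathbf z)\}\big]\mathbf H.
$$

On zero-sum vectors supported on the bulk, $\mathbf A$ has eigenvalue $\varepsilon^2/2$. On the $p$-dimensional space of zero-sum vectors that are constant on the bulk, its eigenvalues are at least $1/2$. So $\mathbf U$ spans the latter space. Thus $\|\mathbf u_i\|^2$ equals $1/m-1/n$ in the bulk and $1-1/n$ at the outliers, which gives $\nu$.

The rows of $\mathbf U$ take $p+1$ affinely independent values. By the variational formula in (A1), a value carrying total weight $\pi$ has $b_i=1/\pi-1$. By symmetry, the weights stay constant within the bulk and among the outliers.

Let $t_k$ be the total bulk weight divided by the total outlier weight. Then $b_i=1/t_k$ in the bulk and $b_i=pt_k+p-1$ at the outliers, so

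$$
t_0=m/p,\qquad t_{k+1}=f(t_k),\qquad f(t)=t_0\{t(pt+p-1)\}^{-\alpha}.\tag{B1}
$$

The ratio of an outlier's weight to a bulk object's weight is $t_0/t_k$. The map $f$ decreases strictly from $\infty$ to 0, and $f(1/p)=t_0$. As $m\ge2$, we have $t_1<t_0$.

(i) The inequality $t_2>t_0$ is equivalent to $t_1<1/p$, that is, to $m^{1-\alpha}p^\alpha<(m+p-1)^\alpha$. This holds if $\alpha\ge1$. It also holds if $m^{2\alpha-1}>p^\alpha$, which is the condition $m>p^{1+\theta}$. Since $f\circ f$ is strictly increasing,

$$
\cdots<t_3<t_1<t_0<t_2<t_4<\cdots,
$$

which proves (i).

(ii) The condition on $m$ gives $f(\theta)>\theta$, so the unique fixed point $t^*$ of $f$ exceeds $\theta$. Hence

$$
|f'(t^*)|=\alpha\Big(1+\frac{pt^*}{pt^*+p-1}\Big)>\alpha\Big(1+\frac\theta{1+\theta}\Big)=1.
$$

An orbit can converge to a repelling fixed point only by hitting it. This is impossible here, because $f$ is injective and $t_0\ne t^*$. The orbit cannot tend to 0 or $\infty$ either, since $f$ exchanges these ends.

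Finally, the map $f$ also describes the iteration for $m=1$ and for any initial ratio $t$. For $p\ge2$, $f(f(t))$ is asymptotic to a positive multiple of $t^{2\alpha^2}$ as $t\to\infty$. If $\alpha>1/\sqrt2$, every sufficiently large initial ratio thus diverges, as claimed in Sect. 3.2. □

**Proof of Theorem 3** (i) Choose coordinates with $\bar{\mathbf u}_{\mathbf w}=\mathbf 0$ and $\mathbf S_{\mathbf w}=\mathbf I_p$. Perturb $w_i$ to $w_i(1+h_i)$, where $\sum_iw_ih_i=0$. To first order, $\log b_i$ changes by $-(\mathcal Kh)_i$, where

$$
(\mathcal Kh)_i=\|\mathbf u_i\|^{-2}\sum_jw_j\langle\Phi_i,\Phi_j\rangle h_j,\qquad\Phi_i=(\sqrt2\,\mathbf u_i,\ \mathbf u_i\mathbf u_i^\top).
$$

We have $\mathcal K\mathbf 1_n=\mathbf 1_n$, and the derivative of $T$ is similar to $-\alpha\mathcal K$ acting modulo constants. The nonzero eigenvalues of $\mathcal K$ are those of the positive semidefinite operator

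$$
\mathcal G=\sum_iw_i\|\mathbf u_i\|^{-2}\,\Phi_i\otimes\Phi_i,
$$

with the constants corresponding to the eigenvector $(\mathbf 0,\mathbf I_p)$. For $z=(\mathbf a,\mathbf B)$ with $\mathbf B$ symmetric,

$$
\langle z,\mathcal Gz\rangle\le\sum_iw_i\|\sqrt2\,\mathbf a+\mathbf B\mathbf u_i\|^2=2\|\mathbf a\|^2+\|\mathbf B\|_F^2\le2\|z\|^2.
$$

This gives the upper bound. The subspace $\mathbf B=\mathbf 0$ has dimension $p$ and is orthogonal to $(\mathbf 0,\mathbf I_p)$. The compression of $\mathcal G$ to it has trace 2, which gives the lower bound.

(ii) Use the recursion of Appendix A, with $v_0$ proportional to a positive vector satisfying $T(T(\mathbf w))=\mathbf w$. The map $v_0\mapsto v_2$ is homogeneous of degree $\alpha^2\ne1$, so we may rescale to have $v_2=v_0$. Then $v_0=\beta_1^\alpha$ and $v_1=\beta_0^\alpha$.

Since $\Sigma_0=\mathrm E[v_0(x-\mu_0)(x-\mu_1)^\top]$, the matrix Cauchy–Schwarz inequality gives

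$$
\Sigma_0\Sigma_1^{-1}\Sigma_0\preceq\mathrm E\big[v_0^2v_1^{-1}(x-\mu_0)(x-\mu_0)^\top\big].
$$

Hence $\operatorname{tr}(\Sigma_1^{-1}\Sigma_0)\le\mathrm E[\beta_1^{2\alpha}\beta_0^{1-\alpha}]$, and the same holds with the indices exchanged. The two traces sum to at least $2p=\mathrm E[\beta_1^\alpha\beta_0+\beta_0^\alpha\beta_1]$. Subtracting,

$$
\mathrm E\big[\beta_0^\alpha\beta_1^\alpha(\beta_0^\alpha-\beta_1^\alpha)(\beta_0^{1-2\alpha}-\beta_1^{1-2\alpha})\big]\le0.
$$

For $0<\alpha<1/2$, the integrand is positive wherever $\beta_0\ne\beta_1$. Thus $v_0=v_1$, and $\mathbf w$ is a fixed point. □

## References

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 183–192

Dang UJ, Browne RP, McNicholas PD (2015) Mixtures of multivariate power exponential distributions. Biometrics 71(4):1081–1089

Dümbgen L, Pauly M, Schweizer T (2015) M-functionals of multivariate scatter. Stat Surv 9:32–105

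Heinonen L, Nyberg H, Virta J (2025) Weighted embedding and outlier detection of metric space data. Adv Data Anal Classif. https://doi.org/10.1007/s11634-025-00627-8

Kent JT, Tyler DE (1991) Redescending M-estimates of multivariate location and scatter. Ann Stat 19(4):2102–2119

Osborne MR (1985) Finite algorithms in optimization and data analysis. Wiley, Chichester

Ouzir N, Pascal F, Pesquet J-C (2023) Convex parameter estimation of perturbed multivariate generalized Gaussian distributions. arXiv:2312.07479

Padmanabhan S (2026) Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338

Pascal F, Bombrun L, Tourneret J-Y, Berthoumieu Y (2013) Parameter estimation for multivariate generalized Gaussian distributions. IEEE Trans Signal Process 61(23):5960–5971

Sra S, Hosseini R (2015) Conic geometric optimization on the manifold of positive definite matrices. SIAM J Optim 25(1):713–739

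Tyler DE (1987) A distribution-free M-estimator of multivariate scatter. Ann Stat 15(1):234–251

Yu Y (2010) Monotonic convergence of a general algorithm for computing optimal designs. Ann Stat 38(3):1593–1606
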